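\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\sat}{sat}
\def\T{\intercal}
\def\e{\mathrm{e}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\TL{T^\star_{\textnormal{LMI}}}

\begin{document}
\title{A sharp trade-off between dwell-time and controller order for the timer-independent linear stabilization of LPV systems with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timer-dependent controllers for Linear Parameter-Varying (LPV) systems with jumps can be designed from convex conditions. We determine how much dwell-time can be lost when the timer is replaced by a linear controller with $q$ states, which may be continuously gain-scheduled and reset at the jumps. For each $n$ divisible by four, we construct an $n$-dimensional plant that is affine in one parameter with rate bound $\nu$ and controllable at every frozen parameter value. For small $\nu$, the timer-dependent conditions reach a minimum dwell-time of order $\nu$. The best dwell-time reachable with $q$ states and no timer has the exact order $\nu\big(1+\frac{n}{n+q}\ln\frac1\nu\big)$, uniformly in $n$ and $q$. Hence no design method for linear timer-independent controllers of fixed order comes within a constant factor of the timer-dependent one. Conversely, take any timer-independent plant and any solution of the timer-dependent conditions, with dwell-time $\bar T$, whose matrix stays below $\kappa$ times its final value. We convert it into a timer-independent controller with dwell-time $O(\bar T(1+n\ln\kappa/q))$, provided that $q/n$ exceeds a threshold. The threshold and the constant depend only on the contraction of the solution at jumps and on its initial growth, and the example shows that this estimate is sharp. For $q<n/3$, the loss can be infinite.
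\end{abstract}

\section{Introduction}

Impulsive and switched systems whose jumps are separated by a minimum dwell-time are conveniently studied with Lyapunov functions that depend on a timer, that is, on the time elapsed since the last jump \cite{AS,B13}. Such functions give convex stabilization conditions, but the resulting gains also depend on the timer. The approach was carried over to LPV systems with piecewise constant parameters in \cite{B15}, and to LPV systems with state jumps and piecewise differentiable parameters in \cite{B17}.

A gain that changes quickly with the timer is hard to implement. For this reason, \cite{B17} complements its timer-dependent design \cite[Theorem 17]{B17} with a slack-variable design of timer-independent gains \cite[Theorem 18]{B17}. The second design covers less in the numerical examples, and this is attributed there to the conservatism of the relaxation. Designs with and without a clock are also compared numerically in \cite{HS}, for output feedback under range dwell-time. Such comparisons do not tell whether a better method, perhaps with a few controller states, could close the gap.

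Several classical results bear on this question. Time-varying feedback can remove fixed modes in decentralized control \cite{AM} and enlarge gain margins \cite{KPT}. On the other hand, linear dynamic controllers can reproduce prescribed transients \cite{BP} and emulate nonlinear gain-scheduled laws \cite{BMS}, and resets help to preserve stability under switching \cite{HM}. We are not aware of a lower bound that relates the achievable dwell-time to the order of a timer-independent controller.

Our main result, Theorem \ref{th:main}, gives such a bound and shows that it is attained. The plant consists of chains of four integrators with a parameter-dependent input matrix. Let $n$ be its dimension and let $\nu$, assumed small, be the bound on the parameter rate. The best dwell-time $\TL$ certified by \cite[Theorem 17]{B17} and the best dwell-time $T^\star_q$ achieved by a linear timer-independent controller of order $q$ satisfy
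\begin{equation}\label{eq:law}
\TL\asymp\nu,\qquad T^\star_q\asymp\nu\left(1+\frac{n}{n+q}\ln\frac1\nu\right).
\end{equation}
The controller may have arbitrarily large gains, any continuous dependence on the parameter and any linear reset. No form is imposed on its Lyapunov function. Staying within a constant factor of the timer-dependent design thus takes about $n\ln(1/\nu)$ states. The effect comes from the parameter variation between jumps, which is what distinguishes \cite{B17} from \cite{B15}. At $\nu=0$, static timer-independent gains stabilize the same plant for every positive dwell-time.

We then show that this example is a worst case. Theorem \ref{th:convert} turns any solution of the timer-dependent conditions into an explicit timer-independent controller, once $q/n$ exceeds a threshold determined by two constants of the solution. The loss in dwell-time has the same form as in \eqref{eq:law}, with $1/\nu$ replaced by the dynamic range $\kappa$ of the Lyapunov matrix. Controllers of low order can do much worse. Proposition \ref{prop:low} gives a plant with $\TL=0$ and $T^\star_q=\ln2$ for all $q<n/3$.

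The lower bound uses the extremal norm of Rota and Strang \cite{RS} and an inequality for matrix impulse responses (Lemma \ref{lem:settle}). The scalar case of this inequality is in the spirit of the Tur\'an--Nazarov estimates for exponential polynomials \cite{Naz}. Its determinantal form is what produces the factor $n$. The upper bound combines Erlang's replacement of a deterministic delay by exponential stages (see e.g. \cite{Carr}) with the idea of splitting the state over redundant coordinates \cite{BP,BMS}.\\

\noindent\textbf{Outline.} Section \ref{sec:prel} defines the systems and the controllers. Section \ref{sec:lower} states the main result and proves the lower bounds. Section \ref{sec:upper} proves the general upper bound and completes the analysis of the example.

\noindent\textbf{Notations.} We write $\He[M]=M+M^\T$, and $\prec,\preceq$ for the usual orders on symmetric matrices. The standard basis vectors are $e_i$, and $\e=\exp(1)$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the associated $L^2$ norm by $\|\cdot\|_2$. A hat denotes the Laplace transform, and $\sat(r)=\max\{-1,\min\{1,r\}\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

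\section{Preliminaries}\label{sec:prel}

We consider plants of the form
\begin{equation}\label{eq:plant}
\begin{array}{rcl}
\dot x(t)&=&A(\rho(t))x(t)+B(\rho(t))u(t),\quad t\in(t_k,t_{k+1}],\ k\ge0,\\
x(t_k^+)&=&J(\rho(t_k))x(t_k)+B_d(\rho(t_k))u_d(k),\quad k\ge1,
\end{array}
\end{equation}
where $x\in\R^n$, $t_0=0$, and the matrices are continuous on a compact box $\mathcal P$. They do not depend on the timer. Let $\mathcal D$ be a compact box of rates containing $0$.

A jump sequence and a trajectory $\rho:\R_{\ge0}\to\mathcal P$ are \emph{admissible for the dwell-time $T>0$} if $t_{k+1}-t_k\ge T$ and $\rho$ is Lipschitz on each $(t_k,t_{k+1}]$, with $\dot\rho\in\mathcal D$ almost everywhere. The parameter may jump to any value at the instants $t_k$. A controller \emph{stabilizes under the dwell-time $T$} if the closed loop is exponentially stable, uniformly over all admissible pairs. The closed-loop matrices below are continuous in $\rho$. By mollification, the definition is therefore unchanged if $\rho$ is required to be smooth between jumps. Letting $t_1\to\infty$ shows that the stability estimate also covers solutions without jumps.

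\begin{define}\label{def:ctrl}
A \emph{timer-independent controller of order $q\ge0$} has a state $\xi\in\R^q$ and is given by
\begin{equation}\label{eq:ctrl}
\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=\mathcal K(\rho)\begin{bmatrix}x\\ \xi\end{bmatrix},\qquad
\begin{bmatrix}u_d(k)\\ \xi(t_k^+)\end{bmatrix}=\mathcal K_d(\rho(t_k))\begin{bmatrix}x(t_k)\\ \xi(t_k)\end{bmatrix},
\end{equation}
where $\mathcal K,\mathcal K_d$ are continuous. The infimum of the dwell-times under which some such controller stabilizes \eqref{eq:plant} is denoted by $T^\star_q$.
\end{define}

The sequence $T^\star_q$ is nonincreasing, since unused stable states can be added. The controllers sought in \cite[Theorem 18]{B17} are those of order zero. To recall the timer-dependent conditions, set
\begin{equation*}
\mathcal L_\mu(X,U):=-\sum_i\mu_i\partial_{\rho_i}X+\He[A(\rho)X+B(\rho)U].
\end{equation*}

\begin{define}\label{def:cert}
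A \emph{certificate with dwell-time $\bar T>0$} consists of a continuously differentiable $X(\tau,\rho)\succ0$ and continuous $U(\tau,\rho)$, $U_d(\rho)$ such that
\begin{align}
\mathcal L_\mu(X(\tau,\rho),U(\tau,\rho))&\prec\partial_\tau X(\tau,\rho),\label{eq:c1}\\
\mathcal L_\mu(X(\bar T,\rho),U(\bar T,\rho))&\prec0,\label{eq:c2}\\
J_{cl}(\rho)X(\bar T,\rho)J_{cl}(\rho)^\T&\preceq\gamma^2X(0,\rho^+)\label{eq:c3}
\end{align}
hold for some $\gamma\in(0,1]$ and all $\tau\in[0,\bar T]$, $\rho,\rho^+\in\mathcal P$, $\mu\in\mathcal D$, where $J_{cl}=J+B_dU_dX(\bar T,\cdot)^{-1}$. It is \emph{of type $(\gamma,\beta,\kappa)$}, with $\beta\ge0$ and $\kappa\ge1$, if in addition
\begin{equation}\label{eq:type}
\bar T\,\partial_\tau X(0,\rho)\preceq\beta X(0,\rho)\quad\textnormal{and}\quad X(\tau,\rho)\preceq\kappa X(\bar T,\rho)
\end{equation}
for all $\tau,\rho$. The infimum of the dwell-times of all certificates is denoted by $\TL$.
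\end{define}

With $\gamma=1$, the inequalities \eqref{eq:c1}--\eqref{eq:c3} are the conditions of \cite[Theorem 17]{B17}\footnote{We write the jump condition in the form obtained from \cite[Theorem 5]{B17} with $X=P^{-1}$, as in the proof given there. In the printed block inequality, the off-diagonal block appears transposed.}. The associated gain is $UX^{-1}$, evaluated at $\tau=\min\{t-t_k,\bar T\}$.

Every certificate satisfies \eqref{eq:type} for some $\beta,\kappa$, by compactness. One can also always obtain $\gamma<1$. Indeed, multiply $X,U$ by $\e^{-a\tau}$ and $U_d$ by $\e^{-a\bar T}$. For small $a>0$, this preserves \eqref{eq:c1}--\eqref{eq:c2} and multiplies $\gamma^2$ by $\e^{-a\bar T}$.

\section{Lower bounds for timer-independent controllers}\label{sec:lower}

The example and the main result are presented in Section \ref{sec:main}. Section \ref{sec:settle} limits how fast a system of given order can settle, and Section \ref{sec:proof} deduces the lower bound. Controllers of low order are treated in Section \ref{sec:low}.

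\subsection{Main result}\label{sec:main}

For $m\ge1$, let $\Sigma_m$ be the plant with $x=(x_1,x_2,x_3,x_4)$, $x_i,u\in\R^m$, $n=4m$, $\mathcal P=[-1,1]$, $\mathcal D=[-\nu,\nu]$, the flow
\begin{equation}\label{eq:ex}
\dot x_1=x_2+\rho u,\qquad \dot x_2=x_3,\qquad \dot x_3=x_4,\qquad \dot x_4=u,
\end{equation}
and the jump map
\begin{equation}\label{eq:exjump}
x^+=(0,4y,0,0),\qquad y:=x_1-\rho x_4-2x_2+x_3.
\end{equation}
There is no discrete input. In terms of $z:=x_1-\rho x_4$, we have between jumps
\begin{equation}\label{eq:z}
\dot z=x_2-\dot\rho\,x_4,\qquad y=z-2x_2+x_3.
\end{equation}
Each frozen system is therefore a set of $m$ chains of four integrators, and is controllable.

\begin{theorem}[Dwell-time versus order]\label{th:main}
There are absolute constants $c_\star,\nu_0>0$ such that the following statements hold for $\Sigma_m$, for all $m\ge1$, $q\ge0$ and $0<\nu\le\nu_0$.
\begin{enumerate}[(a)]
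\item We have $\displaystyle T^\star_q\ge\max\left\{\frac\nu2,\ \frac{n}{n+q}\cdot\frac{\nu\ln(1/\nu)}{208}\right\}$.
\item There is a polynomial certificate of type $(1/2,1,\nu^{-5})$ with $\bar T\le c_\star\nu$. Moreover, $\TL\ge\nu/2$.
\item We have $\displaystyle T^\star_q\le c_\star\nu\left(1+\frac{n}{n+q}\ln\frac1\nu\right)$.
\end{enumerate}
\end{theorem}

Statement (a) is proved in Section \ref{sec:proof}, and statements (b) and (c) in Section \ref{sec:example}. The mechanism is as follows. After a jump, the controller must at least halve $x_2$ before the next jump is allowed. Its speed $x_3$ is limited to about $1/\nu$, because the parameter may start to move at any moment, and braking would then disturb $z$. At the end of the dwell-time, $x_3$ must be back to order one, since it enters the jump map. A timer allows the motion to be stopped exactly. Without one, the motion at a frozen parameter is generated by $n+q$ exponential modes, and it takes time to die out.

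\subsection{A settling inequality}\label{sec:settle}

\begin{lemma}\label{lem:settle}
Let $|\cdot|$ be any norm on $\R^m$ and let $\omega:=\max\{|\det[a_1\ \cdots\ a_m]|:|a_i|\le1\}$. Let $G(t)=C_0\e^{Ft}B_0\in\R^{m\times m}$, where $F\in\R^{d\times d}$ is Hurwitz and $d\ge m$. Assume that, for some $T>0$ and $V>1$, each column $g_i$ of $G$ satisfies $|g_i|\le V$ on $[0,T]$ and $|g_i|\le1$ on $[T,\infty)$. Then
\begin{equation}\label{eq:settle}
\left|\det\int_0^TG(t)\,dt\right|\le\omega\left(26\,\frac dm\,\frac{VT}{\ln V}\right)^m.
\end{equation}
\end{lemma}
\begin{proof}
Put $R:=(\ln V)/(2T)$, $\theta:=4d/R$ and $G_T:=G\,1_{[0,T]}$. Let $\Delta$ be the scalar function obtained by expanding the determinant of $G_T$ with convolutions in place of products. Then $\hat\Delta=\det\hat G_T$, so the left-hand side of \eqref{eq:settle} is at most $\int_0^\infty|\Delta|$. The value $\Delta(t)$ is the integral of $\det[g_1(s_1)\ \cdots\ g_m(s_m)]$ over the $s_i\in[0,T]$ with sum $t$. Since $m!\ge(m/\e)^m$,
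\begin{equation}\label{eq:head}
\int_0^\theta|\Delta|\le\omega\frac{(V\theta)^m}{m!}\le\omega\left(\frac{4\e\,dV}{mR}\right)^m.
\end{equation}
It remains to bound the integral over $[\theta,\infty)$.

\emph{Step 1: normalization.} Let $w(t):=\e^{-2Rt}(1+\e^{6RT}1_{t>T})$ and $Q:=\int_0^\infty w\,GG^\T dt$. If $Q$ is singular, then the matrices $G(t)$ have a common left null vector and \eqref{eq:settle} is trivial. Assume therefore that $Q\succ0$. As $\e^{4RT}=V^2$, we have $\int_0^\infty w|g_i|^2\le V^2/R$. The integral Cauchy--Binet formula gives
\begin{equation}\label{eq:detQ}
\det Q=\frac1{m!}\sum_{i_1,\ldots,i_m}\int_{\R_{\ge0}^m}\det[g_{i_1}(s_1)\ \cdots\ g_{i_m}(s_m)]^2\prod_{k=1}^mw(s_k)\,ds_k\le\omega^2\left(\frac{\e V^2}{R}\right)^m.
\end{equation}
Define $H(t):=\e^{-Rt}Q^{-1/2}G(t)$ and $E(s):=\int_0^TH(t)\e^{-st}dt=Q^{-1/2}\hat G_T(s+R)$. Taking the trace of $Q^{-1/2}QQ^{-1/2}=I$ yields
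\begin{equation}\label{eq:trace}
\|H\|_2^2+\e^{6RT}\|H1_{t>T}\|_2^2=m.
\end{equation}

\emph{Step 2: removal of the poles.} We use the standard all-pass completion; see e.g. \cite{Glo}. Take a minimal realization $H(t)=C_1\e^{F_1t}B_1$ whose observability Gramian is the identity. Its order is at most $d$, the matrix $F_1$ is Hurwitz, and $F_1+F_1^\T+C_1^\T C_1=0$. Put
\begin{equation*}
\Psi(s):=I+C_1(sI+F_1^\T)^{-1}C_1^\T.
\end{equation*}
The Lyapunov equation gives $\Psi(-s)^\T\Psi(s)=I$ and
\begin{equation*}
\det\Psi(s)=\frac{\det(sI-F_1)}{\det(sI+F_1^\T)},\qquad Z_1(s):=\Psi(s)\hat H(s)=C_1(sI+F_1^\T)^{-1}B_1.
\end{equation*}
Thus $\Psi$ is bounded and analytic in the left half-plane, and unitary on the imaginary axis. Both $Z_1$ and $Z_2:=\e^{sT}(\Psi E-Z_1)$ belong to the Hardy space $H^2$ of the \emph{left} half-plane. We equip vertical lines with the measure $d(\operatorname{Im}s)/2\pi$. Evaluating on the imaginary axis, the $H^2$ norms of $Z_1$ and $Z_2$ are $\|H\|_2$ and $\|H1_{t>T}\|_2$, respectively.

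On the line $\operatorname{Re}s=-\sigma<0$, a function of $H^2$ norm one has $L^2$ norm at most $1$ and is bounded by $(2\sigma)^{-1/2}$. Let $\sigma\in[2R,3R]$. By \eqref{eq:trace}, on this line the function $\Psi E=Z_1+\e^{-sT}Z_2$ has $L^2$ norm at most $\sqrt{2m}$ and is bounded by $\sqrt{m/R}$. Every $m\times m$ matrix satisfies $|\det M|\le(\|M\|/\sqrt m)^m$. Hence
\begin{equation}\label{eq:line}
\|\det(\Psi E)\|_{L^2(\operatorname{Re}s=-\sigma)}\le\sqrt2\,R^{-(m-1)/2}.
\end{equation}

\emph{Step 3: choice of the line.} Let $-\alpha_j<0$ be the real parts of the eigenvalues of $F_1$. On $\operatorname{Re}s=-\sigma$ we have
\begin{equation*}
|\det\Psi(s)|\ge\prod_j\frac{|\sigma-\alpha_j|}{\sigma+\alpha_j}.
\end{equation*}
The logarithm of each factor has mean at least $-4$ over $\sigma\in[2R,3R]$. Indeed, if $\alpha_j\ge6R$, then the factor is at least $1/3$. Otherwise the denominator is at most $9R$, the mean of $\ln|\sigma-\alpha_j|$ is at least $\ln(R/(2\e))$, and $\ln(18\e)<4$. So there is a $\sigma\in[2R,3R]$ such that $|\det\Psi|\ge\e^{-4d}$ on the whole line.

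Now $\det E(s)=(\det Q)^{-1/2}\hat\Delta(s+R)$ and $\sigma-R\ge R$. Plancherel's theorem and \eqref{eq:line} give
\begin{equation*}
\|\e^{Rt}\Delta\|_2\le\sqrt{2\det Q}\;\e^{4d}R^{-(m-1)/2}.
\end{equation*}
By the Cauchy--Schwarz inequality, $R\theta=4d$ and \eqref{eq:detQ},
\begin{equation*}
\int_\theta^\infty|\Delta|\le\frac{\e^{-R\theta}}{\sqrt{2R}}\|\e^{Rt}\Delta\|_2\le\omega\left(\frac{\sqrt\e\,V}{R}\right)^m.
\end{equation*}
Adding this to \eqref{eq:head}, and using $d\ge m$ and $4\e+\sqrt\e<13$, proves \eqref{eq:settle}.
\end{proof}

Two features of the lemma matter below. The order enters only through $d/m$, so the modes cannot be shared among the $m$ channels. The constant is also the same for all norms, which is needed because the norm will be determined by the unknown controller.

\subsection{Proof of the lower bound}\label{sec:proof}

We prove Theorem \ref{th:main}(a) for every $\nu\le1/100$.

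\noindent\begin{proof}
Let a controller \eqref{eq:ctrl} stabilize $\Sigma_m$ under the dwell-time $T$. The claimed bound is smaller than $\sqrt\nu$, so we may assume that $T\le\sqrt\nu$.

\emph{Step 1: a norm adapted to the controller.} Let $\mathcal W$ be the space of closed-loop states $(x,\xi)$ with $x=(0,a,0,0)$. We write its elements as $(a,\xi)$. Call a \emph{run} any closed-loop solution without jumps that starts in $\mathcal W$ and is driven by a Lipschitz parameter with values in $\mathcal P$, $\rho(0)=0$ and $|\dot\rho|\le\nu$.

Following such a parameter for a time $t\ge T$ and then jumping defines a linear map $M:\mathcal W\to\mathcal W$. The parameter may return to $0$ at each jump. Every finite product of these maps is therefore realized by an admissible pair, and the products are uniformly bounded. As in \cite{RS}, the supremum $\|w\|_\star:=\sup\|M_k\cdots M_1w\|$ over all products, including the empty one, is a norm that no $M$ increases. Let
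\begin{equation*}
|a|:=\min_\xi\|(a,\xi)\|_\star
\end{equation*}
be the quotient norm on $\R^m$. From now on, all runs start in the unit ball of $\|\cdot\|_\star$. By \eqref{eq:exjump}, they satisfy
\begin{equation}\label{eq:ybound}
|x_2(0)|\le1,\qquad |y(t)|\le1/4\quad\textnormal{for all }t\ge T.
\end{equation}

\emph{Step 2: bounds after the dwell-time.} Consider a run whose parameter is constant on $[T,\infty)$, and put $g:=z-x_2$. On that interval, \eqref{eq:z} gives $\dot g=g-y$ and $\dot z=z-g$. Since the run is bounded,
\begin{equation*}
g(t)=\int_0^\infty\e^{-s}y(t+s)\,ds,\qquad z(t)=\int_0^\infty\e^{-s}g(t+s)\,ds.
\end{equation*}
Thus $|g|,|z|\le1/4$. Using $x_2=z-g$ and $x_3=y-2g+z$, we obtain
\begin{equation}\label{eq:tail}
|z(t)|\le1/4,\qquad|x_2(t)|\le1/2,\qquad|x_3(t)|\le1\quad\textnormal{for all }t\ge T.
\end{equation}

\emph{Step 3: a speed limit.} Call a run \emph{frozen} if $\rho\equiv0$. We claim that every frozen run satisfies
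\begin{equation}\label{eq:speed}
|x_3(t)|\le1/\nu\quad\textnormal{for all }t\in[0,T].
\end{equation}
Let $|x_3|$ attain its maximum $V_0$ over $[0,T]$ at the time $s$. Choose a linear functional $\ell$ of dual norm one with $\ell x_3(s)=V_0$. Define a second run, equal to the first on $[0,s]$, by
\begin{equation*}
\dot\rho=-\nu\sat(\ell x_4)\ \textnormal{ on }[s,T],\qquad\dot\rho=0\ \textnormal{ on }(T,\infty).
\end{equation*}
It exists by Peano's theorem, since $|\rho|\le\nu T<1$ and the state equation is linear with bounded coefficients. It obeys \eqref{eq:tail}.

Along this second run, put $\mathcal I:=\int_s^T|\ell x_4|\,dt$. Integrating $\dot x_3=x_4$ backwards from $T$ gives $|\ell x_3|\le1+\mathcal I$ on $[s,T]$. In particular $V_0\le1+\mathcal I$, so the same bound holds on $[0,s]$. It follows that $\ell x_2(t)\ge-1-t(1+\mathcal I)$ on $[0,T]$. We now integrate \eqref{eq:z}, using $z(0)=0$ and $r\sat(r)\ge|r|-1$:
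\begin{equation*}
\frac14\ge\ell z(T)\ge-T-\frac{T^2}2(1+\mathcal I)+\nu\mathcal I-\nu T\ge\frac{\nu\mathcal I}2-\frac18.
\end{equation*}
The last inequality uses $T^2\le\nu\le1/100$. Hence $V_0\le1+3/(4\nu)\le1/\nu$, which proves \eqref{eq:speed}.

\emph{Step 4: conclusion.} Let $\mathcal C\subset\R^m$ be the set of values of $\int_0^Tx_3\,dt=x_2(T)-x_2(0)$ over the frozen runs. It is a linear image of the unit ball of $\|\cdot\|_\star$, so it is compact and convex. Given $\ell$ of dual norm one, there is a frozen run with $\ell x_2(0)=-1$, by the definition of the quotient norm. For this run, \eqref{eq:tail} gives $\ell(x_2(T)-x_2(0))\ge1/2$. By separation, $\mathcal C$ contains the ball $\{|a|\le1/2\}$. Together with \eqref{eq:speed}, this yields $T\ge\nu/2$.

Finally, choose $a_1,\ldots,a_m$ attaining $\omega$ in Lemma \ref{lem:settle}, and choose frozen runs with $\int_0^Tx_3\,dt=a_i/2$. Their components $x_3$ are the columns of a matrix $G(t)=C_0\e^{Ft}B_0$. Here $F$ is the closed-loop flow matrix at $\rho=0$, which is Hurwitz and has size $d=n+q$. By \eqref{eq:tail} and \eqref{eq:speed}, the lemma applies with $V=1/\nu$ and gives
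\begin{equation*}
\frac12\le26\,\frac{n+q}m\,\frac{T}{\nu\ln(1/\nu)}.
\end{equation*}
Since $n=4m$, this is the claimed bound.
\end{proof}

The moving parameter serves only to establish \eqref{eq:speed}, and the order of the controller is counted along frozen runs. This is why an intricate dependence of the gains on $\rho$ does not help. The proof also applies unchanged to reset maps that depend continuously on both $\rho(t_k)$ and $\rho(t_k^+)$.

\subsection{Controllers of low order}\label{sec:low}

When $q$ is a small fraction of $n$, the loss can be infinite, even without a parameter. Consider the plant with $x_i,u\in\R^m$, $n=3m$, and
\begin{equation}\label{eq:ex2}
\dot x_1=-x_1,\quad\dot x_2=-x_2+x_3,\quad\dot x_3=-x_3+u,\qquad x^+=\big(2(x_1-x_3),\,2x_2,\,0\big).
\end{equation}

\begin{proposition}\label{prop:low}
The plant \eqref{eq:ex2} has a certificate for every $\bar T>0$, whereas $T^\star_q=\ln2$ for every $q<n/3$.
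\end{proposition}
\begin{proof}
With $u=0$, we have $x_3\equiv0$ after the first jump, and every dwell-time larger than $\ln2$ gives stability. Now let $F$ be the closed-loop flow matrix for a controller of order $q<m$. The first $m$ rows of $F+I$ vanish, so its kernel has dimension at least $m$. On this kernel the second block row gives $x_3=0$, and hence $x^+=2x$. The requirement $\xi^+=2\xi$ imposes only $q$ linear equations. There is therefore a closed-loop state $w\ne0$ with $Fw=-w$ and $w^+=2w$. Jumps of period $T$ multiply it by $2\e^{-T}$ per period, so stability requires $T>\ln2$.

For the certificate, it suffices to treat $m=1$ and take Kronecker products with $I_m$. Put
\begin{equation*}
X_\infty:=\int_0^\infty\e^{At}\Big((e_1+e_3)(e_1+e_3)^\T+\tfrac18I\Big)\e^{A^\T t}dt,\qquad Z:=JX_\infty J^\T.
\end{equation*}
Then $\He[AX_\infty]\prec0$. Since $e_1^\T$ and $e_3^\T$ are left eigenvectors of $A$ for the eigenvalue $-1$, we find $(X_\infty)_{11}=9/16$ and $Z_{11}=1/2$. Let $v:=\e^{-\bar T}X_\infty e_1/(X_\infty)_{11}$. The $(x_2,x_3)$-subsystem is controllable and $v_1=\e^{-\bar T}$. So there are smooth $\Phi,\Upsilon$ with
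\begin{equation*}
\dot\Phi=A\Phi+B\Upsilon,\qquad\Phi(0)=I,\qquad\Phi(\bar T)=ve_1^\T,\qquad\Upsilon(\bar T)=0.
\end{equation*}
As $vv^\T\preceq X_\infty/(X_\infty)_{11}$, the matrix $D:=X_\infty-Z_{11}vv^\T$ is positive definite. Choose $k$ with $\He[AD]\prec kD$, and set
\begin{equation*}
X(\tau):=\Phi Z\Phi^\T+\e^{k(\tau-\bar T)}D,\qquad U(\tau):=\Upsilon Z\Phi^\T.
\end{equation*}
The choice of $k$ gives \eqref{eq:c1}. The equalities $X(\bar T)=X_\infty$ and $U(\bar T)=0$ give \eqref{eq:c2}, and $X(0)\succeq Z$ gives \eqref{eq:c3}.
\end{proof}

For $m=1$, this is a plant with three states and one input on which no constant gain improves on the dwell-time of the open loop. The obstruction resembles the fixed modes that are removed by time-varying feedback in \cite{AM}.

\section{Stabilization by timer-independent dynamic controllers}\label{sec:upper}

We now return to a general plant \eqref{eq:plant}. Section \ref{sec:free} gives design conditions that contain no timer. Section \ref{sec:conv} solves them from any certificate, and Section \ref{sec:example} applies the result to $\Sigma_m$.

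\subsection{Timer-independent design conditions}\label{sec:free}

Let $L\ge1$ and $\lambda>0$. Given matrices $X_j(\rho)\succ0$ and $U_j(\rho)$ for $j=0,\ldots,L$, and a matrix $U_d(\rho)$, put $K_j:=U_jX_j^{-1}$ and $J_{cl}:=J+B_dU_dX_0^{-1}$. The controller has the states $\xi_1,\ldots,\xi_L\in\R^n$. With $\xi_0:=x-\sum_{j=1}^L\xi_j$, its flow is
\begin{equation}\label{eq:chain}
u=\sum_{j=0}^LK_j\xi_j,\qquad\dot\xi_j=(A+BK_j)\xi_j-f_j+f_{j+1},\qquad f_j:=\lambda X_{j-1}X_j^{-1}\xi_j,
\end{equation}
for $1\le j\le L$, where $f_{L+1}:=0$. At jumps, we set
\begin{equation}\label{eq:reset}
u_d=U_dX_0^{-1}x,\qquad\xi_L^+=J_{cl}x,\qquad\xi_j^+=0\quad(1\le j<L).
\end{equation}
This controller has the form \eqref{eq:ctrl} with $q=nL$. The definitions imply that $\dot\xi_0=(A+BK_0)\xi_0+f_1$ and $\xi_0^+=0$. So the state is loaded into $\xi_L$ at each jump and then passed down the chain to $\xi_0$.

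Let $S_j$ denote a sum of $j$ independent exponential random variables with rate $\lambda$, with $S_0=0$. These variables are used only in the analysis.

\begin{proposition}\label{prop:chain}
Let $T>0$ and $\kappa\ge1$. Assume that the $X_j$ are continuously differentiable, that $U_j,U_d$ are continuous, and that
\begin{align}
&\mathcal L_\mu(X_0,U_0)\prec0,\qquad\mathcal L_\mu(X_j,U_j)\prec\lambda(X_{j-1}-X_j),\qquad X_j\preceq\kappa X_0,\label{eq:d1}\\
&\big(1+\kappa\Pr[S_L>T]\big)J_{cl}(\rho)X_0(\rho)J_{cl}(\rho)^\T\preceq X_L(\rho^+)\label{eq:d2}
\end{align}
hold for all $1\le j\le L$, $\rho,\rho^+\in\mathcal P$ and $\mu\in\mathcal D$. Then \eqref{eq:chain}--\eqref{eq:reset} stabilizes \eqref{eq:plant} under the dwell-time $T$.
\end{proposition}
\begin{proof}
By compactness, there is an $\alpha>0$ such that the strict inequalities in \eqref{eq:d1} remain true when $2\alpha X_j$ is added to $\mathcal L_\mu(X_j,U_j)$, $0\le j\le L$. Define
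\begin{equation*}
p_j:=X_j^{-1}\xi_j,\qquad a_j:=(p_j^\T X_jp_j)^{1/2},\qquad b_j:=(p_j^\T X_{j-1}p_j)^{1/2}\ \ (j\ge1),\qquad b_{L+1}:=0.
\end{equation*}
Then $p_j^\T f_j=\lambda b_j^2$, and $p_j^\T f_{j+1}\le\lambda a_jb_{j+1}$ by the Cauchy--Schwarz inequality. With $f_0:=0$, the derivative of $a_j^2$ is $p_j^\T\mathcal L_{\dot\rho}(X_j,U_j)p_j-2p_j^\T f_j+2p_j^\T f_{j+1}$. Hence, almost everywhere,
\begin{equation*}
\dot a_0\le-\alpha a_0+\lambda b_1,\qquad\dot a_j\le-\alpha a_j-\lambda\frac{a_j^2+b_j^2}{2a_j}+\lambda b_{j+1}\quad(j\ge1).
\end{equation*}
Fractions with $a_j=0$ are read as zero. This is legitimate because $b_j=0$, and almost everywhere $\dot a_j=0$, on the zero set of $a_j$.

On $(t_k,t_{k+1}]$, define
\begin{equation*}
c_j(t):=\big(1+\kappa\Pr[S_j>t_{k+1}-t]\big)^{1/2},\qquad\mathcal V:=\sum_{j=0}^Lc_ja_j.
\end{equation*}
Then $c_0=1$, and $2c_j\dot c_j=\lambda(c_j^2-c_{j-1}^2)$ for $j\ge1$. Collecting the terms in $(a_j,b_j)$ gives
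\begin{equation*}
\dot{\mathcal V}+\alpha\mathcal V\le\lambda\sum_{j=1}^L\left(\frac{c_j^2-c_{j-1}^2}{2c_j}a_j-c_j\frac{a_j^2+b_j^2}{2a_j}+c_{j-1}b_j\right)=-\lambda\sum_{j=1}^L\frac{(c_{j-1}a_j-c_jb_j)^2}{2c_ja_j}\le0.
\end{equation*}
Just before a jump we have $c_j^2=1+\kappa$ for $j\ge1$. Since $X_j\preceq\kappa X_0$ and $x=\sum_j\xi_j$, it follows that $\mathcal V\ge(x^\T X_0^{-1}x)^{1/2}$. Just after the jump we have $\mathcal V=c_La_L$ with $c_L^2\le1+\kappa\Pr[S_L>T]$. By \eqref{eq:reset} and \eqref{eq:d2}, this is at most the pre-jump value of $(x^\T X_0^{-1}x)^{1/2}$. Thus $\mathcal V$ does not increase at jumps. As $1\le c_j^2\le1+\kappa$, it is uniformly equivalent to the norm of $(x,\xi)$, and the result follows.
\end{proof}

For fixed $L,\lambda,\kappa,T$, the conditions are convex after a Schur complement in \eqref{eq:d2}. The factor $X_{j-1}X_j^{-1}$ in the transfer $f_j$ is what completes the square. Thanks to it, consecutive matrices $X_j$ need not be close to each other.

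\subsection{Connection with the timer-dependent conditions}\label{sec:conv}

\begin{theorem}[Removal of the timer]\label{th:convert}
Assume that \eqref{eq:plant} has a certificate with dwell-time $\bar T$ and of type $(\gamma,\beta,\kappa)$, where $\gamma<1$. Put $\delta:=1-\gamma$ and $\Lambda:=\ln(\kappa/\delta)$. Then, for every integer $L\ge\max\{8/\delta,\,128\beta^2/\delta^3\}$,
\begin{equation}\label{eq:convert}
T^\star_{nL}\le\bar T\,\frac{1+\sqrt{2\Lambda/L}+\Lambda/L}{1-\sqrt{2/(\delta L)}}\le4\bar T\left(1+\frac\Lambda L\right).
\end{equation}
In particular, $\lim_{q\to\infty}T^\star_q\le\TL$ for every plant \eqref{eq:plant}.
\end{theorem}
\begin{proof}
We omit the argument $\rho$. Extend the certificate to $\tau<0$ by $(X,U)(\tau):=\e^{\beta\tau/\bar T}(X,U)(0)$. By \eqref{eq:type}, the inequalities \eqref{eq:c1} and $X(\tau)\preceq\kappa X(\bar T)$ remain true for $\tau<0$. Put $r:=\sqrt{2/\delta}$, and define $\lambda$ by $\lambda\bar T=L-r\sqrt L$. The assumption on $L$ gives $\lambda\bar T\ge L/2$. Keep $U_d$, and set
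\begin{equation*}
X_j:=\mathbb E\,X(\bar T-S_j),\qquad U_j:=\mathbb E\,U(\bar T-S_j).
\end{equation*}
Then $X_0=X(\bar T)$ and $X_j\preceq\kappa X_0$. Integration by parts in the last exponential variable gives $\mathbb E\,\partial_\tau X(\bar T-S_j)=\lambda(X_{j-1}-X_j)$ for $j\ge1$. Since $\mathcal L_\mu$ is linear, \eqref{eq:d1} follows from \eqref{eq:c2} and from averaging \eqref{eq:c1}.

The variable $\lambda S_L$ has mean and variance $L$. By Chebyshev's inequality, $|\lambda S_L-L|\le r\sqrt L$ with probability at least $1-\delta/2$. On this event, $0\le S_L/\bar T-1\le4r/\sqrt L$. As $4r\beta/\sqrt L\le\delta/2$, we get
\begin{equation*}
X_L\succeq(1-\delta/2)\,\e^{-\delta/2}X(0)\succeq\gamma X(0).
\end{equation*}
A chi-square variable with $D$ degrees of freedom exceeds $D+2\sqrt{D\Lambda}+2\Lambda$ with probability at most $\e^{-\Lambda}$ \cite[Lemma 1]{LM}. Apply this to $2\lambda S_L$, for which $D=2L$. With $T:=(L+\sqrt{2L\Lambda}+\Lambda)/\lambda$, we obtain $\kappa\Pr[S_L>T]\le\delta$. Since $(1+\delta)\gamma^2\le\gamma$, condition \eqref{eq:c3} now implies \eqref{eq:d2}.

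Proposition \ref{prop:chain} gives the first inequality in \eqref{eq:convert}. The second follows from $\lambda\bar T\ge L/2$ and $\sqrt{2s}\le1+s$. For the last statement, recall that any certificate can be modified to have $\gamma<1$, and let $L\to\infty$.
\end{proof}

The averaging runs backwards from $\tau=\bar T$, which makes the flow inequalities hold without any loss. The number $\kappa$ then enters only through a tail probability, and this explains the logarithm.

\subsection{Example}\label{sec:example}

We complete the proof of Theorem \ref{th:main}. The certificate and the static gain below are built for $m=1$. Kronecker products with $I_m$ give the general case with the same constants. The absolute constant $\nu_0\le1/100$ is decreased finitely many times.

\paragraph{Proof of statement (b).} Let $\Theta(\rho):=I-\rho e_1e_4^\T$, so that $\Theta x=(z,x_2,x_3,x_4)$. The matrix $A$ of \eqref{eq:ex} is the upper shift. We look for $X=\Theta^{-1}Y(\tau)\Theta^{-\T}$ and $U=W(\tau)\Theta^{-\T}$, for which
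\begin{equation*}
\Theta\mathcal L_\mu(X,U)\Theta^\T=\He[(A-\mu e_1e_4^\T)Y+e_4W]=:\mathcal N_\mu(Y,W).
\end{equation*}
The pair $(A,e_4)$ is controllable. We can therefore fix $Y_*\succeq I$ and $W_*$ such that $\mathcal N_\mu(Y_*,W_*)\prec0$ for $|\mu|\le\nu_0$. Fix also a polynomial $\chi$ with $\chi(0)=1$ and $\chi(1)=0$ whose first three derivatives vanish at $0$ and at $1$. Let $c_0$ bound $|\chi|$ and $|\chi''|$ on $[0,1]$. With $h:=(1,-2,1,0)^\T$, choose an absolute constant $k$ so large that $\eps:=(4c_0/k)^2$ satisfies $32\eps\,h^\T Y_*h\le1/4$. For $\nu\le k^{-2}$, put
\begin{gather*}
\bar T:=k\nu,\qquad r(\tau):=\chi(\tau/\bar T),\qquad\phi:=(0,r,r',r'')^\T,\qquad w(\tau):=1+\tau/\bar T,\\
Y:=w\,(\phi\phi^\T+\eps Y_*),\qquad W:=w\,(r'''\phi^\T+\eps W_*).
\end{gather*}
We have $(A-\mu e_1e_4^\T)\phi+e_4r'''=\phi'+ge_1$, where $g:=r-\mu r''$ satisfies $\bar T|g|\le c_0(k\nu+1/k)\le2c_0/k$. Using $w\le2$ and completing a square,
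\begin{equation*}
\mathcal N_\mu(Y,W)-Y'\prec wg\He[e_1\phi^\T]-\frac{\phi\phi^\T+\eps Y_*}{\bar T}\preceq\frac{(wg\bar T)^2e_1e_1^\T-\eps Y_*}{\bar T}\preceq0.
\end{equation*}
This is \eqref{eq:c1}. At $\tau=\bar T$ we have $(Y,W)=2\eps(Y_*,W_*)$, which gives \eqref{eq:c2}. Since $J=4e_2h^\T\Theta$, $\phi(0)=e_2$ and $\Theta e_2=e_2$,
\begin{equation*}
J(\rho)X(\bar T,\rho)J(\rho)^\T=32\eps\,(h^\T Y_*h)\,e_2e_2^\T\preceq\tfrac14e_2e_2^\T\preceq\tfrac14X(0,\rho^+).
\end{equation*}
Thus $\gamma=1/2$. As $\phi'(0)=0$, we may take $\beta=1$. Finally, $Y(\tau)\preceq(1+\|\phi\|^2/\eps)Y(\bar T)$ and $\|\phi\|^2=O(\nu^{-4})$, so $\kappa=\nu^{-5}$ is valid for small $\nu$. The functions $X,U$ are polynomials in $(\tau,\rho)$. The inequality $\TL\ge\nu/2$ follows from statement (a) and the last statement of Theorem \ref{th:convert}.\hfill$\diamondsuit$

\paragraph{Proof of statement (c).} If $q\ge1024n$, apply Theorem \ref{th:convert} to the above certificate with $L=\lfloor q/n\rfloor\ge(n+q)/(2n)$. This gives $T^\star_q\le4k\nu(1+\ln(2\nu^{-5})/L)$, as required. For $q<1024n$, it is enough to show that $T^\star_0=O(\nu\ln(1/\nu))$.

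Let $\eta>0$ be a small absolute constant, let $\nu\le\eta^2$, and put $\lambda:=\eta/\nu\ge1$. Define
\begin{equation*}
\sigma:=\left(z+x_2,\ \frac{x_2+x_3}\lambda,\ \frac{x_3+x_4}{\lambda^2}\right)^\T,\qquad u:=-x_4-\lambda^3(\sigma_1+3\sigma_2+3\sigma_3).
\end{equation*}
With $\Gamma$ the companion matrix of $(s+1)^3$, the closed loop satisfies
\begin{align*}
\dot\sigma&=\lambda\Gamma\sigma-\dot\rho\,x_4e_1,&x_4&=\lambda^2\sigma_3-\lambda\sigma_2+\sigma_1-z,\\
\dot z&=-z+\sigma_1-\dot\rho\,x_4,&y&=4z-3\sigma_1+\lambda\sigma_2.
\end{align*}
Fix $P\succeq3I$ with $\He[P\Gamma]\preceq-P$. Put $p:=(\sigma^\T P\sigma)^{1/2}$ and $c_1:=\sqrt{P_{11}}$. Then $p\ge\sum_i|\sigma_i|$, so $|x_4|\le\lambda^2p+|z|$. For $\eta\le1/(4c_1)$, the relation $\nu\lambda^2=\eta\lambda\ge1$ gives, almost everywhere,
\begin{equation}\label{eq:static}
\dot p\le-\frac\lambda4p+c_1\nu|z|,\qquad\frac{d|z|}{dt}\le-\frac12|z|+2\eta\lambda p.
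\end{equation}
It follows that $|z|+16\eta p$ decays at rate at least $1/8$ between jumps.

Start from the post-jump state $(0,1,0,0)$. Then $z(0)=0$, and $p(0)\le c_2$ for an absolute constant $c_2$ that does not depend on $\eta$. Hence $|z|\le16c_2\eta$, and \eqref{eq:static} yields $p(t)\le c_2\e^{-\lambda t/4}+16c_2\nu/\lambda$. For $t\ge T:=8(\ln\lambda)/\lambda$, we obtain
\begin{equation*}
|y(t)|\le4|z|+3\lambda p\le c_2\,(64\eta+3/\lambda+48\nu)\le115\,c_2\eta.
\end{equation*}
Choose $\eta$ so that this is at most $1/8$. Each post-jump state is then at most half the previous one. Together with the exponential decay between jumps, this proves stability under the dwell-time $T\le(8/\eta)\,\nu\ln(1/\nu)$.\hfill$\diamondsuit$\\

Letting $\nu\to0$ in statement (c) shows that $T^\star_0=0$ for piecewise constant parameters, as announced in the introduction. The two theorems also identify the worst case over all plants.

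\begin{corollary}\label{cor:worst}
Let $n$ be a multiple of four, $q\ge1024n$ and $\kappa\ge\nu_0^{-5}$. Over all $n$-dimensional plants \eqref{eq:plant} and all their certificates of type $(1/2,1,\kappa)$, we have
\begin{equation*}
\sup\frac{T^\star_q}{\bar T}\asymp1+\frac{n\ln\kappa}{q}.
\end{equation*}
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:convert} with $L=\lfloor q/n\rfloor$. The lower bound follows from Theorem \ref{th:main}(a) and (b) with $\nu=\kappa^{-1/5}$.
\end{proof}

\section{Discussion and Future Works}

The timer-independent design of \cite{B17} cannot be brought within a constant factor of the timer-dependent one by changing its slack variables, its polynomial degrees or its class of Lyapunov functions. A fixed number of additional linear states does not suffice either. For certificates with fixed $\gamma<1$ and $\beta$, a controller with $O(n\ln(2\kappa))$ states does, and Corollary \ref{cor:worst} shows that this order cannot be reduced in general.

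The lower bounds concern the linear controllers of Definition \ref{def:ctrl}. Some restriction of this kind is unavoidable, because a nonlinear controller with one resettable state can implement the timer itself. The constants have not been optimized. We do not know whether the threshold on $L$ in Theorem \ref{th:convert} must grow with $\beta$, nor what the worst case is for orders between $n/3$ and that threshold. The corresponding questions for output feedback and for range dwell-times are also left open.

\end{document}
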